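# Absolute Loss Bounds for Linear Prediction of a Sequence That Is Never Observed

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a learner that predicts the terms of a bounded sequence and is told only whether each prediction was too high or too low. It is compared with the best linear filter of $\ell_1$ norm at most 1, which sees the true past. If that filter has $d$ coefficients and absolute loss at most $L \ge \sqrt{m\ln(2d)}$ over $m$ trials, the optimal loss of the learner has order $L\ln(m/L)/\ln\ln(m/L)$ for large $m/L$. A randomized algorithm attains this in $O(d)$ time per trial. For any norm bound larger than 1, no factor polylogarithmic in $m/L$ is possible. We also give a deterministic algorithm that is within a factor polylogarithmic in $m$ of the best filter of any length.

## 1 Introduction

In on-line linear prediction of a sequence $y_1,\dots,y_m\in[-1,1]$, the learner makes a guess $\hat y_t$ at each term in turn. Its loss $\sum_t|\hat y_t-y_t|$ is compared with the loss $L^*$ of the best *filter*, that is, the best rule $c_1y_{t-1}+\dots+c_dy_{t-d}$ with $\|\vec c\|_1\le1$. Long [13], motivated by the prediction of a pixel from earlier pixels, gave an $O(d)$ time algorithm with loss $L^*+O(\sqrt{m\ln(2d)})$. He observed that it needs only *directional feedback* [3, 2], the sign of each error.

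In his motivating application, however, the label of one trial is an input to the next $d$ trials. A learner that really received only signs would not have its inputs either. We call such a learner *blind*, and ask how well it can do against filters that still see the true past. Equivalently, we ask for a universal delta modulator: the signs form a code with one bit per sample and no delay, from which a decoder sharing the learner's random bits recovers every $\hat y_t$.

One might run Long's algorithm with its own past predictions as inputs. But this can increase the loss of the best filter by as much as the algorithm's own loss, and the resulting inequality is vacuous. We describe a randomized blind algorithm, using $O(d)$ time per trial, for which

$$\mathbf E\sum_{t=1}^m|\hat y_t-y_t|=O\left(\frac{\ln m}{\ln\ln m}\left(L^*+\sqrt{m\ln(2d)}\right)\right).\tag{1}$$

The extra factor is necessary. Let $V(m,d,U,L)$ be the least expected loss that a blind algorithm can guarantee when some filter of length $d$ and $\ell_1$ norm at most $U$ has loss at most $L$. We show that, for every $d$, if $L\ge\sqrt{m\ln(2d)}$ and $m/L$ exceeds an absolute constant, then

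$$V(m,d,1,L)=\Theta\left(L\,\frac{\ln(m/L)}{\ln\ln(m/L)}\right).\tag{2}$$

The lower bound uses only the filter that repeats the previous term. In this range, therefore, competing with all filters is as easy, up to a constant, as competing with that one.

When the inputs are visible, the bound on the norm is a matter of scaling. For blind learners the value 1 is critical. If $U<1$, always predicting 0 has loss at most $L/(1-U)$. On the other hand, for each fixed $U\in(1,1.01]$, if $L\ge\sqrt{m\ln(2m)}$ and $m/L$ is large enough, then

$$V(m,m,U,L)=L\exp\left(\Theta\left(\sqrt{\ln(m/L)}\right)\right).\tag{3}$$

The lower bound in (3) holds for every fixed $U>1$.

Finally, if running time is ignored, randomization, the $\sqrt m$ term and all dependence on $d$ can be removed from (1) at the cost of more logarithms. We give a deterministic blind algorithm for which, even when $d=m$,

$$\sum_{t=1}^m|\hat y_t-y_t|=O\left(L^*\ln^6m+\ln^3m\right).\tag{4}$$

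The main step is to replace any filter by one with $O(\ln^2m)$ nonzero coefficients whose loss, on every sequence, is larger by a factor of at most $O(\ln^4m)$. Long suggested that good filters for images concentrate on a few coefficients. Up to these factors, this can always be arranged.

The closest earlier work that we know is by Paes Leme, Sivan, Teng and Worah [15], who track a moving value from directional feedback. In our terms they treat the single known filter $c_1=1$. With $\epsilon=L/m$, they bound the average loss by $O(\epsilon\ln m)\,\mathrm{polylog}(1/\epsilon)+o(1)$, and give a lower bound of $\Omega(\epsilon)$. Thus (2) improves both sides even for that filter. Work on contextual search [12], including Sakaue's recent optimal bounds in terms of the comparator's loss [16], assumes that the inputs are visible. In control theory, Martins [14] showed that finitely many bits cannot stabilize a known unstable system with a constant gain, which is a qualitative relative of our lower bound.

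Shrinking and widening a step size in response to signs is the idea of adaptive delta modulation [9] and of zooming quantizers [6], and [15] also tests the ends of a confidence interval. The new ingredient behind (1) is a measure of progress for such a scheme that is jointly convex in the error and the radius. This allows intervals to be passed through a filter, and allows the filter to be learned at the same time.

For deterministic algorithms, and for $4\le L<\sqrt{m\ln(2d)}$, our bounds determine the optimal loss at $U=1$ only up to logarithmic factors. We prove no upper bound for $U>1.01$, and have not optimized constants.

## 2 Definitions

Write $x_+=\max\{x,0\}$. A *sequence* is a vector $\vec y\in[-1,1]^m$, with the convention that $y_t=0$ for $t\le0$. We assume $m\ge3$ and, without loss of generality, $d\le m$. Let $\mathrm{FIL}(U,d)=\{\vec c\in\mathbf R^d:\|\vec c\|_1\le U\}$, and let

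$$L(\vec c,\vec y)=\sum_{t=1}^m\Big|y_t-\sum_{i=1}^dc_iy_{t-i}\Big|.$$

In trial $t$, a *blind algorithm* outputs $\hat y_t\in\mathbf R$ and receives the *answer* $\sigma_t$, which is $1$ if $y_t\ge\hat y_t$ and $-1$ otherwise. It receives nothing else. Its loss is $\sum_t|\hat y_t-y_t|$. The answer to a prediction outside $[-1,1]$ is known in advance, so such predictions can be clipped without harm.

Sequences are fixed before the algorithm draws its random bits. A sequence is *admissible* for $(d,U,L)$ if $L(\vec c,\vec y)\le L$ for some $\vec c\in\mathrm{FIL}(U,d)$. Then $V(m,d,U,L)$ is the infimum, over blind algorithms, of the supremum of the expected loss over admissible sequences.

## 3 Learning $\mathrm{FIL}(U,d)$

Algorithm $A_{\rm zoom}$ has parameters $U\in[1,1.01]$, $\epsilon\in(0,1]$ and $R\ge3$. Let

$$K=\lceil\log_R(3/\epsilon)\rceil,\qquad \beta=1+12(U-1),\qquad S_k=\beta^k(12R^2+15k)\quad(k\ge0),$$

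and let $S_{-1}=S_{-2}=0$. Set

$$a_k=S_k-S_{k-1},\qquad S=S_K=\sum_{k=0}^Ka_k,\qquad \delta=S\epsilon,\qquad \eta=\frac{\delta}{12000S^2}.$$

For each finished trial $t$ the algorithm has a center $\mu_t\in[-1,1]$ and a radius $r_t\ge0$, both 0 for $t\le0$. The interval they describe need not contain $y_t$. The algorithm also keeps a probability vector $\vec v_t$, initially uniform, on the $2d$ pairs $(i,b)$ with $1\le i\le d$ and $b=\pm1$.

In trial $t$, let $\vec\alpha_t$ and $\vec\rho_{t,k}$, for $0\le k\le K$, be the vectors whose $(i,b)$ components are $bU\mu_{t-i}$ and $U\min\{R^kr_{t-i},2\}$ respectively. Suppressing $t$, define

$$\mu=\vec v_t\cdot\vec\alpha_t,\qquad w_k=R^k\delta+\vec v_t\cdot\vec\rho_{t,k},\qquad r=w_0.$$

The algorithm makes one of the following six moves, chosen uniformly at random.

- **Halve.** Predict $\mu$, and replace $(\mu,r)$ by $(\mu+\sigma_tr/2,\;r/2)$.
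- **Shift** (one move for each $s=\pm1$). Predict $\mu+sr$. If $\sigma_t=s$, replace $(\mu,r)$ by $(\mu+sr,\;r)$.
- **Widen** (one move for each $s=\pm1$). Predict $\mu+2sr$. If $\sigma_t=s$, replace $(\mu,r)$ by $(\mu,\;R^2r)$.
- **Probe.** Draw $k\in\{0,\dots,K\}$ with probability $a_k/S$, and draw $s=\pm1$ uniformly. With probability $\delta/w_k$, *make probe* $(k,s)$ by predicting $\mu+sw_k$. Otherwise predict $\mu$. Leave $(\mu,r)$ unchanged.

A shift, widening or probe *succeeds* if $\sigma_t=s$. The resulting pair, with its center clipped to $[-1,1]$, is stored as $(\mu_t,r_t)$. Finally, $v_{t+1,j}$ is set proportional to $v_{t,j}e^{-\eta g_{t,j}}$, where

$$\vec g_t=\begin{cases}\vec\rho_{t,0}-\dfrac{12Sw_k}{\delta}\,(s\vec\alpha_t+\vec\rho_{t,k})&\text{if probe $(k,s)$ was made and succeeded,}\\[2mm] \vec\rho_{t,0}&\text{otherwise.}\end{cases}$$

Only $w_0$ and one other $w_k$ are needed in a trial. After $O(K)$ preprocessing, a trial therefore takes $O(d)$ time.

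**Theorem 1** *For every sequence $\vec y$ and every $\vec c\in\mathrm{FIL}(U,d)$, the expected loss of $A_{\rm zoom}$ is at most*

$$200\,S\left(L(\vec c,\vec y)+2\epsilon m+\frac{12000\ln(2d)}{\epsilon}\right).$$

The update of $\vec v_t$ is the exponentiated gradient update [11], with importance weighting as in [1]. We use its standard guarantee, a consequence of Hoeffding's lemma (see [7, Chapter 2]).

**Lemma 2** *For any vectors $\vec g_1,\dots,\vec g_m\in\mathbf R^{2d}$ and any probability vector $\vec p$, the above update satisfies*

$$\sum_t\vec g_t\cdot(\vec v_t-\vec p)\le\frac{\ln(2d)}\eta+\frac\eta2\sum_t\|\vec g_t\|_\infty^2.$$

Our measure of progress, for a center with error $z$ and a radius $r$, is

$$\Psi(z,r)=r+\sum_{k=0}^Ka_k\,(|z|-R^kr)_+.$$

Let $\Psi_t=\Psi(y_t-\mu_t,r_t)$, which is 0 for $t\le0$. Let $\mathbf E_t$ denote expectation given the first $t-1$ trials. Below, $\mu$ and $r$ always denote the values before the move, and $z=y_t-\mu$. The next lemma shows that a move makes progress proportional to its cost.

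**Lemma 3** *In every trial, $U\,\mathbf E_t\Psi_t\le\Psi(z,r)-(|z|+r)/50$.*

**Proof:** Clipping the center cannot increase $\Psi$, so we ignore it. Neither a shift nor a probe increases $\Psi$. Let $H_k=(|z|-R^kr)_+$ and $D_k=H_k-H_{k+1}\ge0$. Since $|z|\le1+U\le R^K\delta\le R^Kr$, we have $H_K=0$. Hence

$$\Psi(z,r)=r+\sum_{k=0}^{K-1}S_kD_k,\qquad \sum_{k=0}^{K-1}D_k=(|z|-r)_+.$$

Suppose first that neither widening would succeed. Then $|z|\le2r$ and $\Psi(z,r)=r+S_0D_0$. Halving leaves an error of magnitude $\big||z|-r/2\big|\le Rr/2$, and gives the value $r/2+S_0D_0$. If $D_0>0$, one shift succeeds and gives the value $r$. Thus

$$U\,\mathbf E_t\Psi_t\le1.01\left(\tfrac{11}{12}r+\tfrac56S_0D_0\right)\le\Psi(z,r)-\tfrac{3}{50}r,$$

which suffices because $|z|+r\le3r$.

Now suppose that one widening would succeed, so that $|z|\ge2r$ and $D_0\ge r$. Halving leaves $H_0$ unchanged and replaces each $H_k$, $k\ge1$, by at most $H_{k-1}$. It therefore gives a value of at most $r+\sum_kS_{k+1}D_k$. The successful widening replaces $H_k$ by $H_{k+2}$, and gives the value $R^2r+\sum_kS_{k-2}D_k$. The other four moves do not increase $\Psi$. Since $U(R^2+5)/6\le R^2$,

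$$U\,\mathbf E_t\Psi_t\le R^2r+\sum_{k=0}^{K-1}T_kD_k,\qquad\text{where } T_k=\frac U6\,(S_{k+1}+4S_k+S_{k-2}).\tag{5}$$

Let $\theta=\beta-1\le0.12$. From $1-2\theta\le\beta^{-2}\le1-2\theta+3\theta^2$ we obtain

$$\frac U6(\beta+4+\beta^{-2})\le U\left(1-\frac\theta{12}\right)=U(2-U)\le1,\qquad 2\beta^{-2}-\beta\ge1-5\theta\ge\frac25.$$

For $k\ge1$, put $B=12R^2+15k$. Then $S_{k-2}\le\beta^{k-2}(B-30)$, so

$$T_k\le\beta^k\,\frac U6\Big((\beta+4+\beta^{-2})B-15(2\beta^{-2}-\beta)\Big)\le\beta^k(B-1)\le S_k-1.$$

Since $R\ge3$, we also have $T_0\le10.4R^2+3\le S_0-1-R^2$. Substituting in (5) and using $D_0\ge r$,

$$U\,\mathbf E_t\Psi_t\le\sum_k(S_k-1)D_k=\Psi(z,r)-|z|.$$

This suffices because $|z|\ge2r$. □

**Proof (of Theorem 1):** For a probability vector $\vec v$, define the convex function

$$F_t(\vec v)=\delta+\vec v\cdot\vec\rho_{t,0}+\sum_{k=0}^Ka_k\Big(|y_t-\vec v\cdot\vec\alpha_t|-R^k\delta-\vec v\cdot\vec\rho_{t,k}\Big)_+.$$

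Since $w_k\le R^kr$, we have $F_t(\vec v_t)\ge\Psi(z,r)$. Let $\Gamma$ be the expectation of the sum of $|z|+r$ over all trials. By Lemma 3,

$$\frac\Gamma{50}\le\mathbf E\sum_tF_t(\vec v_t)-U\,\mathbf E\sum_t\Psi_t.\tag{6}$$

We first evaluate $F_t$ at the filter. There is a probability vector $\vec p$ with $c_i=U(p_{i,1}-p_{i,-1})$ for all $i$. Let $e_t=y_t-\sum_ic_iy_{t-i}$. Then

$$|y_t-\vec p\cdot\vec\alpha_t|\le|e_t|+U\sum_{i,b}p_{i,b}\,|y_{t-i}-\mu_{t-i}|.$$

Each $|y_{t-i}-\mu_{t-i}|$ is at most 2, and $(x-\min\{w,2\})_+=(x-w)_+$ whenever $x\le2$. Subadditivity of the positive part now gives

$$F_t(\vec p)\le\delta+S|e_t|+U\sum_{i,b}p_{i,b}\Psi_{t-i}.$$

For each $i$ we have $\sum_t\Psi_{t-i}\le\sum_t\Psi_t$. Summing over $t$ and combining with (6), the $\Psi_t$'s cancel:

$$\frac\Gamma{50}\le\delta m+S\,L(\vec c,\vec y)+\mathbf E\sum_t\big(F_t(\vec v_t)-F_t(\vec p)\big).\tag{7}$$

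It remains to bound the last term. Let $\chi_{k,s}$ be 1 if probe $(k,s)$ would succeed in trial $t$, and 0 otherwise. It is 1 when $sz>w_k$ and 0 when $sz<w_k$. Since $(|x|-w)_+=(x-w)_++(-x-w)_+$ for $w\ge0$, the vector

$$\vec\rho_{t,0}-\sum_{k,s}a_k\chi_{k,s}(s\vec\alpha_t+\vec\rho_{t,k})$$

is a subgradient of $F_t$ at $\vec v_t$. Probe $(k,s)$ is made with probability $a_k\delta/(12Sw_k)$, so this subgradient equals $\mathbf E_t\vec g_t$.

For each $k$, at most one $s$ has $\chi_{k,s}=1$, and then $w_k\le|z|$. Also $\|\vec\rho_{t,0}\|_\infty\le2U$ and $\|s\vec\alpha_t+\vec\rho_{t,k}\|_\infty\le3U$. Hence

$$\mathbf E_t\|\vec g_t\|_\infty^2\le8U^2+18U^2\sum_{k,s}a_k\chi_{k,s}\frac{12Sw_k}\delta\le9+\frac{221S^2|z|}\delta.$$

By convexity, Lemma 2 and the choice of $\eta$,

$$\mathbf E\sum_t\big(F_t(\vec v_t)-F_t(\vec p)\big)\le\mathbf E\sum_t\vec g_t\cdot(\vec v_t-\vec p)\le\frac{\ln(2d)}\eta+\delta m+\frac\Gamma{100}.$$

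With (7), this yields $\Gamma\le100S\big(L(\vec c,\vec y)+2\epsilon m+12000\ln(2d)/\epsilon\big)$. Finally, $\mathbf E_t|\hat y_t-\mu|=r+\delta/6\le2r$, so the expected loss is at most $2\Gamma$. □

The proof uses only that each trial is the $i$th predecessor of at most one other trial, so it also covers any fixed template of earlier pixels in an image. For each fixed $\vec c$, it also allows $y_t$ to depend on the earlier trials, with $L(\vec c,\vec y)$ replaced by its expectation.

To choose the parameters, let $\lambda=\ln(3/\epsilon)$ and note that $S\le U^{12K}(12R^2+15K)$. For $U=1$, taking $R=\max\{3,\lambda^{1/3}\}$ gives $S=O(\lambda/\ln(2\lambda))$. For fixed $U>1$, taking $R=\max\{3,e^{\sqrt\lambda}\}$ gives $S=\exp(O(\sqrt\lambda))$. Now $\epsilon=\sqrt{\ln(2d)/m}$ proves (1), with no knowledge of $L^*$, and $\epsilon=L/m$ proves the upper bounds in (2) and (3).

We turn to the matching lower bounds. A learner searching for a jump of unknown magnitude must either climb slowly or risk a large overshoot.

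**Theorem 4** *Let $U\ge1$, let $n$ be a positive integer, and let $W=1+U+\dots+U^{n-1}$. If $4\le L\le m(W+2)^{-(2n+3)}$, then*

$$V(m,\lfloor m/n\rfloor,U,L)\ge WL/64.$$

*If $U=1$, the same bound holds for $V(m,1,1,L)$.*

**Proof:** Let $M=\lfloor m/n\rfloor\ge m/(2n)$, $N=2n+2$ and $\kappa=L/(8MN)$. For $1\le k\le N$, let $b_k=U^{1-n}(W+2)^{k-N}$. Let $Y_1,\dots,Y_M$ be independent, each equal to $b_k$ with probability $\kappa/b_k$, and to 0 with the remaining probability. This is possible because $n$ and $U^{n-1}$ are at most $W$, so that

$$\sum_k\frac\kappa{b_k}\le\frac L{8M}\,U^{n-1}(W+2)^{N-1}\le\frac Lm(W+2)^{2n+3}\le1.$$

Note that $\mathbf E\sum_gY_g=L/8$.

The sequence begins with $m-nM$ zeros. The other trials are divided into $M$ groups of size $n$, and the $j$th trial of group $g$ has value $U^{j-1}Y_g\in[0,1]$. For the first claim the groups are the residue classes modulo $M$, and the filter whose only nonzero coefficient is $c_M=U$ has loss $\sum_gY_g$. For the second claim the groups are consecutive blocks, and the filter $c_1=1$ has loss at most $2\sum_gY_g$. In both cases the sequence is admissible if $\sum_gY_g\le L/2$.

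Fix $g$, and condition on the algorithm's random bits and on all $Y_h$ with $h\ne g$. The predictions in group $g$ are then determined by the earlier answers in that group. Let $U^{j-1}q_j$ be the $j$th prediction when these earlier answers are all $1$. Let $\tau_k$ be the least $j\le n$ with $q_j>b_k/2$, or $n+1$ if there is none. Since $1\le\tau_1\le\dots\le\tau_N\le n+1$, at least $N-1-n=N/2$ indices $k$ satisfy $\tau_k=\tau_{k+1}$.

Suppose $Y_g=b_k$ for such an index. If $\tau_k=n+1$, every prediction in the group is at most half the true value, and the loss on the group is at least $Wb_k/2$. Otherwise the first $\tau_k-1$ answers are $1$, and $q_{\tau_k}>b_{k+1}/2=b_k+Wb_k/2$, so that one prediction costs at least $Wb_k/2$. The conditional expected loss on the group is therefore at least

$$\frac N2\cdot\frac{\kappa W}2=\frac{WL}{32M}.$$

By Markov's inequality, $\sum_{h\ne g}Y_h\le L/4$ with probability at least $1/2$. This event does not involve $Y_g$, and it implies admissibility because $Y_g\le1\le L/4$. Summing over $g$, the expected product of the loss and the indicator of admissibility is at least $WL/64$. Some admissible sequence therefore has at least this expected loss. □

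For $U=1$ we have $W=n$, and we can take $n=\Theta(\ln(m/L)/\ln\ln(m/L))$. For fixed $U>1$ we have $U^{n-1}\le W\le nU^n$, and we can take $n=\Theta(\sqrt{\ln(m/L)})$. Since $V$ is nondecreasing in $d$, this finishes the proofs of (2) and (3).

## 4 Learning $\mathrm{FIL}(1,m)$ deterministically

This section proves (4).

**Theorem 5** *For each $m$ there is a deterministic blind algorithm whose loss, for every sequence $\vec y$ and every $\vec c\in\mathrm{FIL}(1,m)$, is $O(L(\vec c,\vec y)\ln^6m+\ln^3m)$.*

The first lemma reduces the number of filters that must be considered. It resembles the sparsification of abelian Cayley graphs [10, 4], but those results preserve the quadratic form of a symmetric random walk, whereas we need an $\ell_1$ bound for a one-sided, signed filter. The entropy estimate in the proof is a known device from the theory of random walks [8, 5], and the set $B$ is a dissociated set in the sense of [17].

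**Lemma 6** *For every $\vec c\in\mathrm{FIL}(1,m)$ there is a $\vec c\,'\in\mathrm{FIL}(1,m)$ with $O(\ln^2m)$ nonzero components such that $L(\vec c\,',\vec y)\le O(\ln^4m)\,L(\vec c,\vec y)$ for every $\vec y$.*

**Proof:** Identify $\vec c$ with the polynomial $c=\sum_ic_iX^i$, and $\vec y$ with $y=\sum_ty_tX^t$. For a Laurent polynomial $f$, let $\|f\|$ be the sum of the absolute values of its coefficients. For a polynomial $f$, let $\|f\|_*$ be the same sum restricted to degrees at most $m$. Both are submultiplicative, and $L(\vec c,\vec y)=\|(1-c)y\|_*$.

Write $c=\sum_{g\in G}p_g\,g$, where $G=\{\pm X^i:1\le i\le m\}$ and $p$ is a probability vector. Let $P=(1+c)/2$. For a signed monomial $g$ of any integer degree, define $|g|_n=\|(g-1)P^n\|$. This is nonincreasing in $n$, and satisfies $|g^{-1}|_n=|g|_n$ and $|gh|_n\le|g|_n+|h|_n$.

We claim that, for $n\ge1$,

$$\sum_gp_g|g|_n^2\le\frac{8\ln(2nm+2)}n.\tag{8}$$

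Let $\nu_k$ be the distribution of a product of $k$ independent factors, each equal to 1 with probability $1/2$ and to $g$ with probability $p_g/2$. Its mean is $P^k$, so $|g|_k\le\|g\nu_k-\nu_k\|_1$, where $g\nu_k$ is the translate of $\nu_k$ by $g$. Let $H$ denote entropy and $I$ relative entropy. Translation preserves entropy, and $\nu_{k+1}=\frac12\nu_k+\frac12\sum_gp_g\,g\nu_k$. Hence, by Pinsker's inequality and the triangle inequality,

$$H(\nu_{k+1})-H(\nu_k)=\frac12\sum_gp_g\Big(I(\nu_k\|\nu_{k+1})+I(g\nu_k\|\nu_{k+1})\Big)\ge\frac18\sum_gp_g|g|_k^2.$$

Summing over $0\le k<n$ proves (8), since $\nu_n$ is supported on at most $2nm+2$ points.

Next we approximate the polynomials $g-1$ within a space of low dimension. Fix $n$. Starting from $B=\emptyset$, examine the elements of $G$ in order of nondecreasing $|g|_n$. Add $g$ to $B$ unless it already has the form $\prod_{h\in B}h^{\xi_h}$ with all $\xi_h\in\{-1,0,1\}$. Distinct subsets of $B$ have distinct products, since otherwise the last element of their symmetric difference would not have been added. All these products have degree at most $2m^2$, so $|B|\le N$, where $N=\log_2(4m^2+2)$.

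By construction, each $g\in G$ can be written as $h_1\cdots h_k$ with $k\le N$, where each $h_j$ is an element of $B$ or the inverse of one, and $|h_j|_n\le|g|_n$. Let $Q_{g,n}=\sum_j(h_j-1)$. As $g$ varies, these lie in a space of dimension at most $2N$. The identity

$$g-1-Q_{g,n}=\sum_{j=1}^k(h_1\cdots h_{j-1}-1)(h_j-1),$$

with one factor $P^n$ attached to each parenthesis, gives

$$\|(g-1-Q_{g,n})P^{2n}\|\le\sum_{j=1}^k(j-1)|g|_n^2\le\frac{N^2}2|g|_n^2.\tag{9}$$

Now let $n$ range over the powers $1,2,4,\dots$ that are at most $4m$. The vectors $(Q_{g,n},|g|_n^2)_n$, for $g\in G$, lie in a space of dimension $O(\ln^2m)$. By Carathéodory's theorem, there is a probability vector $p'$ on $G$, with $O(\ln^2m)$ nonzero components, under which they have the same mean as under $p$. Let $c'=\sum_gp'_g\,g$. For each such $n$,

$$c-c'=\sum_g(p_g-p'_g)(g-1-Q_{g,n}).$$

By (8) and (9), for $2n\le s<4n$,

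$$\|(c-c')P^s\|\le N^2\sum_gp_g|g|_n^2=O\left(\frac{\ln^3m}n\right).$$

These $O(\ln m)$ ranges cover $2\le s\le8m$. For $s=0,1$ the left side is at most 2. For $s>8m$, $\|P^s\|_*$ is at most the probability that $s$ fair coins show at most $m$ heads, which is at most $e^{-s/4}$ by Hoeffding's inequality. Altogether,

$$\sum_{s\ge0}\|(c-c')P^s\|_*=O(\ln^4m).$$

Finally, $y=\frac12\sum_{s<T}P^s(1-c)y+P^Ty$ for every $T$, and $\|P^Ty\|_*\to0$. Thus $\|(c-c')y\|_*\le O(\ln^4m)\|(1-c)y\|_*$, and the lemma follows from the triangle inequality. □

The second lemma says that a sequence on which a filter does well has a short description at each precision.

**Lemma 7** *Let $\vec c\in\mathrm{FIL}(1,m)$, let $\gamma>0$, and let $\vec y$ be a sequence. There is an integer vector $\vec u$ with $\|\vec u\|_1\le L(\vec c,\vec y)/\gamma$ such that the solution of $f_t=\sum_ic_if_{t-i}+\gamma u_t$, with $f_t=0$ for $t\le0$, satisfies $\|\vec y-\vec f\|_\infty\le\gamma$.*

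**Proof:** Given $f_1,\dots,f_{t-1}$, let $\xi_t=y_t-\sum_ic_if_{t-i}$, and let $u_t$ be $\xi_t/\gamma$ rounded toward zero. Then $|y_t-f_t|\le\gamma$ and

$$|y_t-f_t|+\gamma|u_t|=|\xi_t|\le\Big|y_t-\sum_ic_iy_{t-i}\Big|+\sum_i|c_i|\,|y_{t-i}-f_{t-i}|.$$

Sum over $t$ and use $\|\vec c\|_1\le1$. □

The third lemma turns such descriptions into a blind algorithm. Covers at many scales were used with directional feedback in [12]. Our proof combines chaining (see [7]) with the root-finding step of defensive forecasting [18].

**Lemma 8** *For $1\le k\le J$, let $\mathcal F_k$ be a finite family of vectors in $\mathbf R^m$, with positive weights $\pi_k$ of total at most 1. There is a deterministic blind algorithm such that, whenever $\vec f_k\in\mathcal F_k$ and $\|\vec y-\vec f_k\|_\infty\le2^{-k}$ for all $k$, its loss on $\vec y$ is*

$$O\Big(1+m2^{-J}+\sum_{k=1}^J2^{-k}\ln\frac1{\pi_k(\vec f_k)}\Big).$$

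**Proof:** Let $\mathcal F_0$ consist of $\vec f_0=\vec0$, with weight 1. Let $\phi_k(x)=\mathrm{sign}(x)(|x|-2^{1-k})_+$. A *link of level* $k\ge1$ is a pair $\omega=(\vec f,\vec f\,')\in\mathcal F_{k-1}\times\mathcal F_k$ with $\|\vec f-\vec f\,'\|_\infty\le3\cdot2^{-k}$. For such a link, define

$$\Delta_{\omega,t}(q)=2^k\big(\phi_k(f'_t-q)-\phi_{k-1}(f_t-q)\big).$$

This is continuous in $q$ and has absolute value at most 5. The link starts with weight $w_{\omega,1}=2^{-k}\pi_{k-1}(\vec f)\pi_k(\vec f\,')$, so the total initial weight is at most 1.

In trial $t$, the algorithm predicts the least zero in $[-1,1]$ of $\sum_\omega w_{\omega,t}\Delta_{\omega,t}(q)$. If there is none, this function has a constant sign $s$ on $[-1,1]$; the algorithm then predicts $s$ and sets $\sigma_t=-s$, whatever the answer. It updates

$$w_{\omega,t+1}=w_{\omega,t}\big(1+\sigma_t\Delta_{\omega,t}(\hat y_t)/100\big).$$

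In both cases $\sigma_t(y_t-\hat y_t)=|y_t-\hat y_t|$, and the total weight does not increase. So every weight stays in $(0,1]$.

Each $\omega_k=(\vec f_{k-1},\vec f_k)$ is a link of level $k$. Write $\Delta_{k,t}=\Delta_{\omega_k,t}(\hat y_t)$. From $w_{\omega_k,m+1}\le1$, and $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$\sum_t\sigma_t\Delta_{k,t}\le100\ln\frac1{w_{\omega_k,1}}+\frac1{100}\sum_t\Delta_{k,t}^2.\tag{10}$$

If $|y_t-\hat y_t|\le2^{-k}$, both terms of $\Delta_{k,t}$ vanish. Therefore $\sum_k2^{-k}\Delta_{k,t}^2\le50|y_t-\hat y_t|$. Also, $\sum_k2^{-k}\Delta_{k,t}$ telescopes to $\phi_J(f_{J,t}-\hat y_t)$, which is within $3\cdot2^{-J}$ of $y_t-\hat y_t$. Multiplying (10) by $2^{-k}$ and summing over $k$ gives

$$\frac12\sum_t|y_t-\hat y_t|\le3m2^{-J}+100\sum_{k=1}^J2^{-k}\ln\frac{2^k}{\pi_{k-1}(\vec f_{k-1})\,\pi_k(\vec f_k)},$$

which implies the stated bound. □

**Proof (of Theorem 5):** Let $\mathcal C$ be the set of filters in $\mathrm{FIL}(1,m)$ that obey the sparsity bound of Lemma 6 and whose components are multiples of $m^{-2}$. Then $\ln|\mathcal C|=O(\ln^3m)$. Rounding the components of a filter toward zero, to multiples of $m^{-2}$, changes its loss by at most 1. So, by Lemma 6, some member of $\mathcal C$ has loss $L'\le O(\ln^4m)L(\vec c,\vec y)+1$ on $\vec y$. Trivially $L'\le2m$.

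Let $J=\lceil\log_2m\rceil$. For each filter in $\mathcal C$ and each integer vector $\vec u$ with $\|\vec u\|_1\le2^{k+1}m$, put into $\mathcal F_k$ the solution of the recurrence of Lemma 7 with $\gamma=2^{-k}$. Give it weight $(4m)^{-\|\vec u\|_1}/(2|\mathcal C|)$. At most $(2m)^n$ integer vectors have $\ell_1$ norm $n$, so these weights total at most 1. The families depend only on $m$.

By Lemma 7, each $\mathcal F_k$ has a member $\vec f_k$ within $2^{-k}$ of $\vec y$ for which

$$\ln\frac1{\pi_k(\vec f_k)}\le\ln(2|\mathcal C|)+2^kL'\ln(4m).$$

The algorithm of Lemma 8 therefore has loss $O(\ln^3m+L'\ln^2m)=O(L(\vec c,\vec y)\ln^6m+\ln^3m)$. □
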